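\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\DeclareMathOperator{\FDP}{FDP}
\DeclareMathOperator{\FDR}{FDR}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\hW}{\widehat W}
\newcommand{\tW}{\widetilde W}
\newcommand{\cH}{\mathcal H}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cA}{\mathcal A}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of the Robustness of Coupled Knockoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Fan, Gao and Lv that approximate knockoffs control the false discovery rate (FDR) asymptotically when their statistics can be coupled with perfect model-X knockoff statistics. The known proof establishes a uniform law of large numbers on a grid of thresholds and then locates the data-driven threshold. We give a short proof that needs neither step. We bound the excess of the false discovery proportion over its target by an integral over deterministic levels, and apply Chebyshev's inequality at each level. The argument dispenses with one of the original assumptions and weakens two others. Used at a single level, it also proves the companion theorem on the $k$-familywise error rate ($k$-FWER). An example shows that the one logarithmic factor left in our conditions cannot be reduced.
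\end{abstract}

\section{Introduction}\label{sec:intro}

Knockoffs \citep{BC2015,CFJL2018} select features by comparing each of them with a synthetic control. In the model-X version, the false discovery rate \citep{BH1995} is controlled in finite samples whatever the dependence of the response on the features. The guarantee requires the controls to be drawn using the true feature distribution, whereas in applications an estimate or a convenient surrogate is used.

\citet{BCS2020} bounded the resulting FDR inflation through empirical Kullback--Leibler divergences. \citet{FGL2025}, hereafter FGL, measured the error differently, by coupling the approximate knockoff statistics with perfect ones on one probability space. This allows the feature distribution to be learned from the same sample. Their main result, Theorem~1 of FGL, says that a sufficiently accurate coupling gives $\limsup\FDR\le q$ at target level $q$, under conditions on the perfect statistics alone. All FDR guarantees in that paper are deduced from it.

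The proof in FGL has two main parts. Their Lemma~3 shows that both tail counts of the null approximate statistics obey a uniform law of large numbers. It uses a grid of up to $(\log p)^{1/\gamma}$ thresholds, where $p$ is the number of features and $0<\gamma<1$, together with two probability bounds at each grid point, a union bound and an interpolation. Their Lemma~4 shows that the data-driven threshold falls in the range where this law holds. It uses Lemma~3 again, and an assumption on the negative values of the nonnull statistics.

Our goal is to prove the theorem without either part. Let $V$ be the number of false discoveries, and let $U$ be the number of null statistics beyond the mirror image of the threshold. The key idea is to ask whether a \emph{deterministic} number $x$ lies well above $U$ and well below $V$. If it does, one of two fixed tail counts of the perfect statistics is far from its mean, no matter how the threshold was chosen. Chebyshev's inequality makes this unlikely. On the other hand, a false discovery proportion above the target produces a whole interval of such $x$, whose length on the logarithmic scale is at least the excess. Integrating against $dx/x$ finishes the proof.

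The shorter argument also needs less. The assumption on negative nonnull statistics disappears, as does the factor $(\log p)^{1/\gamma}$ in the requirement on the coupling accuracy. In the weak dependence condition, $(\log p)^{1/\gamma}$ becomes $\log p$, which is best possible.

Section~\ref{sec:fdr} sets up the procedure and states the FDR theorem, and Section~\ref{sec:fwer} treats the $k$-FWER. Section~\ref{sec:lit} compares our argument with earlier ones, and Section~\ref{sec:disc} concludes. The proofs are in the Appendix; that of the main theorem consists of Section~\ref{pf:thm1} and the two short lemmas proved in Appendix~\ref{app:B}.

Limits are taken as $n\to\infty$. We write $a\wedge b=\min(a,b)$, $a\vee b=\max(a,b)$ and $a_+=a\vee0$. Numbered results and conditions of FGL are cited as in arXiv:2307.04400.

\section{Robust FDR control via coupling}\label{sec:fdr}

\subsection{Model setup and approximate knockoffs}

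We observe $n$ independent copies of $(X,Y)$ with $X\in\mathbb R^p$. Feature $j$ is null if $X_j$ is independent of $Y$ given the other features. Let $\cH_0$ and $\cH_1$ be the sets of null and nonnull features, of sizes $p_0$ and $p_1$. FGL assume throughout that $p_1=o(n\wedge p)$. We use only $p_1=o(p)$.

The approximate knockoffs procedure generates knockoff variables from a working distribution, which may depend on the data, and computes statistics $\hW_1,\dots,\hW_p$ from them. For a fixed $q\in(0,1)$, it selects $\widehat S=\{j:\hW_j\ge T\}$, where
\begin{equation}\label{eq:T}
T=\min\bigg\{t\in\{|\hW_1|,\dots,|\hW_p|\}:\ \frac{\#\{j:\hW_j\le -t\}}{\#\{j:\hW_j\ge t\}\vee1}\le q\bigg\}
\end{equation}
and $\min\emptyset=\infty$. The false discovery proportion is $\FDP=|\widehat S\cap\cH_0|/(|\widehat S|\vee1)$, and $\FDR=\E(\FDP)$.

Perfect knockoff statistics $\tW_1,\dots,\tW_p$ are computed in the same way from exact model-X knockoff variables. They have the sign-flip property \citep[Section~3.2]{CFJL2018}: given $|\tW_1|,\dots,|\tW_p|$, the signs of the nonzero null statistics are independent fair coin flips. This is the only result on knockoffs that we use, and we need only its consequence
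\begin{equation}\label{eq:sym}
(\tW_j)_{j\in\cH_0}\overset{d}{=}(-\tW_j)_{j\in\cH_0}.
\end{equation}
For $t\in\mathbb R$, define
\[
N^+(t)=\#\{j\in\cH_0:\tW_j\ge t\},\qquad N^-(t)=\#\{j\in\cH_0:\tW_j\le -t\}.
\]
By \eqref{eq:sym}, these two counts have a common mean $\mu(t)$ and a common variance $\sigma^2(t)$. The function $G(t)=\mu(t)/p_0$ is the average null tail probability.

\subsection{Conditions and main result}

The first three conditions are those of FGL.

\begin{condition}[Coupling accuracy]\label{c1}
There are perfect knockoff statistics $\tW_j$ and a sequence $b_n\to0$ such that the event $\cC=\{\max_{j}|\hW_j-\tW_j|<b_n\}$ has probability tending to one.
\end{condition}

\begin{condition}[Concentration]\label{c2}
There are deterministic $w_1,\dots,w_p$ and $\delta_n\ge b_n$ with $\delta_n\to0$ such that $\sum_{j=1}^p\Prob(|\tW_j-w_j|\ge\delta_n)\to0$.
\end{condition}

\begin{condition}[Signal strength]\label{c3}
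The set $\cA_n=\{j\in\cH_1:w_j\ge5\delta_n\}$ has size $a_n\to\infty$, and $w_j>-\delta_n$ for every $j\notin\cA_n$.
\end{condition}

Fix a constant $c_1\in(0,1)$ and let $t_n=G^{-1}(c_1qa_n/p)$. Here $G$ will be continuous, and $G^{-1}(u)$ denotes any solution of $G(t)=u$.

\begin{condition}[Weak dependence]\label{c4}
There are nonnegative sequences $m_n=o(a_n)$ and $\eta_n=o(1/\log p)$ such that, for all $t\in(0,t_n]$,
\begin{equation}\label{eq:var}
\sigma^2(t)\le m_n\mu(t)+\eta_n\mu(t)^2 .
\end{equation}
\end{condition}

\begin{condition}[Regularity of the null tail]\label{c5}
The function $G$ is continuous, and there is a sequence $\theta_n\to0$ such that, for all $t\in(0,t_n]$,
\begin{equation}\label{eq:reg}
\mu(t-b_n)-\mu(t+b_n)\le\theta_n\mu(t).
\end{equation}
\end{condition}

Conditions 4 and 5 of FGL consist of the continuity of $G$, the inequalities \eqref{eq:var} and \eqref{eq:reg} on $(0,t_n]$ with $m_n=o(a_n)$, and the three requirements
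\begin{equation}\label{eq:FGL}
\eta_n(\log p)^{1/\gamma}\to0,\qquad
\theta_n(\log p)^{1/\gamma}\to0,\qquad
\frac1{a_n}\sum_{j\in\cH_1}\Prob(\tW_j<-t_n+b_n)\to0
\end{equation}
for some $\gamma\in(0,1)$. We have absorbed their constant $C_1$ into $m_n$. They count the events $\tW_j>t$ in the variance, which makes no difference when $G$ is continuous. Since $p\ge a_n\to\infty$, their conditions imply ours. The following result therefore contains Theorem~1 of FGL.

\begin{theorem}\label{thm:fdr}
If Conditions \ref{c1}--\ref{c5} hold, then $\E(\FDP-q)_+\to0$. In particular,
\[
\limsup_{n\to\infty}\FDR\le q .
\]
\end{theorem}

Conditions \ref{c1}--\ref{c3} ensure that at least $a_n$ features are selected. Condition~\ref{c5} says that shifting a threshold by $b_n$ barely changes the mean count, and Condition~\ref{c4} says that the count is close to its mean. The factor $\log p$ in Condition~\ref{c4} bounds the length, on the logarithmic scale, of the range of levels $[qa_n,p_0]$.

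\subsection{Sharpness of the weak dependence condition}

The next result shows that $o(1/\log p)$ cannot be relaxed to $O(1/\log p)$ in Condition~\ref{c4}. It concerns abstract statistics with the sign-flip property; we do not claim that they arise from a particular knockoff generator.

\begin{proposition}\label{prop:sharp}
For every $q\in(0,1)$, there are statistics $\hW_j$ and $\tW_j$ with $p_1=o(n\wedge p)$ such that the $\tW_j$ have the sign-flip property, Conditions \ref{c1}--\ref{c3} and \ref{c5} hold, and \eqref{eq:var} holds on $(0,t_n]$ with $m_n=1$ and $\eta_n=O(1/\log p)$, but $\FDR\to1$.
\end{proposition}

\section{Robust $k$-FWER control}\label{sec:fwer}

The $k$-FWER is the probability of making at least $k$ false discoveries. Following \citet{JS2016}, let $v$ be the largest integer with
\begin{equation}\label{eq:v}
\sum_{i=k}^\infty 2^{-(i+v)}\binom{i+v-1}{i}\le q .
\end{equation}
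FGL select the features with $\hW_j\ge T_v$, where $T_v$ is the largest $t\in\{|\hW_1|,\dots,|\hW_p|\}$ such that $\#\{j:\hW_j\le-t\}=v$. If there is no such $t$, we set $T_v=\infty$; any convention with $\#\{j:\hW_j\le -T_v\}\le v$ would serve. Let $\widehat V$ be the number of false discoveries.

\begin{condition}[Null counts of order $k$]\label{c6}
The function $G$ is continuous, $3k\le 2p$, and \eqref{eq:var} and \eqref{eq:reg} hold whenever $k/(2p)<G(t)<3k/(2p)$, with $m_n=o(k)$, $\eta_n\to0$ and $\theta_n\to0$.
\end{condition}

\begin{theorem}\label{thm:fwer}
If Conditions \ref{c1} and \ref{c6} hold and $k\to\infty$, then $\Prob\{\widehat V\ge(1+\kappa)k\}\to0$ for every $\kappa>0$.
\end{theorem}

This contains Theorem~4 of FGL, which bounds the upper limit of the same probability by $q$. That theorem assumes in addition that $\eta_n(\log k)^{1/\gamma}\to0$ and that $k^{-1}\sum_{j\in\cH_1}\Prob\{\tW_j<-G^{-1}(3k/(2p))\}\to0$.

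\section{Relation to earlier work}\label{sec:lit}

The closest work is FGL, to whom the coupling framework and the original forms of both theorems are due. We keep three elementary ingredients of their proof: the comparison of approximate and perfect statistics at thresholds shifted by $b_n$, the use of Chebyshev's inequality with \eqref{eq:var}, and the observation that, with high probability, the strong signals exceed $3\delta_n$ while no statistic falls below $-3\delta_n$. Their grid argument follows \citet{Liu2013}, \citet{CL2016} and \citet{GRZL2023}. It applies Markov's inequality to the coupling error at every grid point, which is the source of the factor multiplying $\theta_n$ in \eqref{eq:FGL}. In our proof the coupling error only moves two deterministic thresholds.

\citet{FGLX2025} give a general FDR theorem for approximate knockoffs with a brief proof. Its hypotheses include a uniform law for the null counts and the localization of the threshold. Under coupling, these are the contents of Lemmas 3 and 4 of FGL, so that route still requires both lemmas. We are not aware of an earlier proof that avoids them.

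Integration over levels is a familiar device for the Benjamini--Hochberg procedure. The weight $dx/x$ is the continuous form of the harmonic sum of \citet{BY2001}, and \citet{BR2008} treat arbitrary dependence by an integral representation and Fubini's theorem. \citet{SG2026} sum moment bounds over dyadic levels to bound the FDR by a dimension-free multiple of its target. What we add is to integrate the event that a level separates the two mirror counts. This needs no supremum over thresholds and recovers the target $q$ itself.

Proposition~\ref{prop:sharp} combines two known mechanisms. A block of nulls moving together can defeat the knockoff threshold \citep{Zhang2026}, and placing the failure at a random level is the idea behind the sharpness of the Benjamini--Yekutieli bound \citep{GR2008}.

\section{Discussion}\label{sec:disc}

The proof of Theorem~\ref{thm:fdr} uses only two properties of the threshold: at least $a_n$ features are selected with probability tending to one, and the number of mirror statistics is at most $q$ times the number selected. It therefore applies equally to the knockoff+ threshold, which adds one to the numerator in \eqref{eq:T}, as soon as $qa_n\ge1$.

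The remaining theorems of FGL verify their general conditions for marginal correlation and debiased Lasso statistics. We have not revisited those calculations. Any such verification can be combined with Theorem~\ref{thm:fdr}, and now has to show only $\theta_n\to0$. For example, if $\log G$ is Lipschitz with constant $H_n$ on $[-b_n,t_n+b_n]$, then \eqref{eq:reg} holds with $\theta_n=2\sinh(H_nb_n)$, so $H_nb_n\to0$ suffices.

\appendix

\section{Proofs of Theorems \ref{thm:fdr}--\ref{thm:fwer} and Proposition \ref{prop:sharp}}

\subsection{Proof of Theorem \ref{thm:fdr}}\label{pf:thm1}

For a random threshold $\tau\in[0,\infty]$, which may depend on all the statistics, put
\[
V=\#\{j\in\cH_0:\hW_j\ge\tau\},\qquad U=\#\{j\in\cH_0:\hW_j\le-\tau\}.
\]
Given $\eps\in(0,1/2)$, the event that the level $x$ separates these counts is
\[
\cB(x)=\{U\le(1-2\eps)x,\ V\ge(1+2\eps)x\}.
\]
We use two lemmas, proved in Appendix~\ref{app:B}. Both assume that $G$ is continuous.

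\begin{lemma}\label{lem:level}
Let $0<x<p_0$ and $\theta_n\le\eps$. If \eqref{eq:var} and \eqref{eq:reg} hold at every $t$ with $|\mu(t)-x|\le\eps x$, then
\[
\Prob\{\cC\cap\cB(x)\}\le 8\eps^{-2}(m_n/x+\eta_n).
\]
\end{lemma}

\begin{lemma}\label{lem:reflect}
If \eqref{eq:var} and \eqref{eq:reg} hold on $(0,t_n]$, then they hold at every $t$ with $\mu(t_n)<\mu(t)<p_0-\mu(t_n)$.
\end{lemma}

Take $\tau=T$ and write $R=|\widehat S|$. Fix $0<\eps<\frac12\wedge(1-c_1)$, and let
\[
\lambda=\frac{1+2\eps}{1-2\eps},\qquad J=\Big[qa_n,\ \frac{p_0}{1+2\eps}\Big].
\]

\medskip\noindent\textbf{Step 1: there are at least $a_n$ discoveries.}
The event $\cE=\cC\cap\{\max_j|\tW_j-w_j|<\delta_n\}$ has probability tending to one by Conditions \ref{c1} and \ref{c2}. On $\cE$ we have $|\hW_j-w_j|<2\delta_n$ for all $j$. By Condition~\ref{c3}, every $\hW_j$ then exceeds $-3\delta_n$, and $t^*=\min_{j\in\cA_n}\hW_j$ exceeds $3\delta_n$. So $t^*$ is a candidate in \eqref{eq:T} with numerator zero, and $T\le t^*$. Hence, on $\cE$,
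\[
R\ge a_n\qquad\text{and}\qquad U\le qR .
\]

\medskip\noindent\textbf{Step 2: the excess is bounded by an integral.}
Suppose that $\cE$ occurs and $\FDP=V/R>\lambda q$. Every $x$ between $qR/(1-2\eps)$ and $V/(1+2\eps)$ then belongs to $J$, and $\cB(x)$ occurs for it. Therefore
\[
\FDP-\lambda q\ \le\ \log\frac{\FDP}{\lambda q}
\ =\ \int_{qR/(1-2\eps)}^{V/(1+2\eps)}\frac{dx}{x}
\ \le\ \int_J\mathbf 1_{\cB(x)}\,\frac{dx}{x},
\]
where the first inequality holds because $\log$ has slope at least one on $(0,1]$. Taking expectations and using Tonelli's theorem,
\begin{equation}\label{eq:int}
\E(\FDP-\lambda q)_+\le\Prob(\cE^c)+\int_J\Prob\{\cC\cap\cB(x)\}\,\frac{dx}{x}.
\end{equation}

\medskip\noindent\textbf{Step 3: the integral tends to zero.}
We have $\mu(t_n)\le c_1qa_n<(1-\eps)qa_n$, and $\mu(t_n)/p_0\to0$ because $a_n\le p_1=o(p)$. So for all large $n$ and every $x\in J$,
\[
\mu(t_n)<(1-\eps)x\qquad\text{and}\qquad (1+\eps)x\le\frac{1+\eps}{1+2\eps}\,p_0<p_0-\mu(t_n).
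\]
By Lemma~\ref{lem:reflect}, Lemma~\ref{lem:level} thus applies to every $x\in J$ once $n$ is large. Inserting its bound in \eqref{eq:int} gives
\[
\E(\FDP-\lambda q)_+\le\Prob(\cE^c)+\frac{8}{\eps^2}\Big(\frac{m_n}{qa_n}+\eta_n\log\frac{p}{qa_n}\Big)\longrightarrow0 .
\]
Hence $\limsup_n\E(\FDP-q)_+\le(\lambda-1)q$, and we let $\eps\downarrow0$. \qed

\subsection{Proof of Theorem \ref{thm:fwer}}

We may assume $\kappa\le1/2$. The sum in \eqref{eq:v} is $\Prob(Z\ge k)$, where $Z$ is the number of tails before the $v$th head of a fair coin, with mean $v$ and variance $2v$. If $v>(1+\kappa/4)k$, then $v-k\ge\kappa v/5$, and Chebyshev's inequality gives $\Prob(Z<k)\le50/(\kappa^2k)$. For large $k$ this contradicts \eqref{eq:v}. So $v\le(1+\kappa/4)k$ for large $n$.

Take $\tau=T_v$, $\eps=\kappa/10$ and $x=(1+\kappa/2)k$. Then $V=\widehat V$, and
\[
U\le v\le(1+\kappa/4)k\le(1-2\eps)x,\qquad (1+2\eps)x\le(1+\kappa)k .
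\]
Thus $\{\widehat V\ge(1+\kappa)k\}\subset\cB(x)$. Moreover, $[(1-\eps)x,(1+\eps)x]\subset[k,1.4k]$. Since $p_0/p\to1$, Condition~\ref{c6} supplies the hypotheses of Lemma~\ref{lem:level} for large $n$, and
\[
\Prob\{\widehat V\ge(1+\kappa)k\}\le\Prob(\cC^c)+8\eps^{-2}(m_n/k+\eta_n)\longrightarrow0 .\tag*{\qed}
\]

\subsection{Proof of Proposition \ref{prop:sharp}}

Fix an integer $L\ge6/q$. Let $\cH_0$ consist of blocks $D_1,\dots,D_n$ with $|D_i|=L^i$, and let $p_1=\lfloor\sqrt n\rfloor$. Then $\log p$ is of exact order $n$. Take independent random variables as follows: $K$ uniform on $\{1,\dots,n\}$, $\xi$ and the $\xi_j$ uniform on $(0,1)$, and fair signs $e_j$. With $h=n^{-2}$, set for $j\in D_i$
\[
\tW_j=\begin{cases}e_jh(n-i+\xi_j),& i\ne K,\\ e_jh(n-i+\xi),& i=K.\end{cases}
\]
For $j\in\cH_1$ set $\tW_j=5/n$. Finally, let $b_n=e^{-n}$ and $\hW_j=\tW_j+b_n/2$ for all $j$. The sign-flip property holds by construction. Conditions \ref{c1}--\ref{c3} hold with $\delta_n=1/n$, $a_n=p_1$, and $w_j$ equal to $0$ on $\cH_0$ and $5/n$ on $\cH_1$.

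The conditional law of each $\tW_j$ given $K$ does not depend on $K$. The function $\mu$ is continuous, and has slope $-L^i/(2h)$ on $I_i=[h(n-i),h(n-i+1)]$ and on $-I_i$. Since $\mu(t_n)\to\infty$, for large $n$ each $t\in(0,t_n]$ lies in some $I_i$ with $i\ge2$, and then $\mu(t)\ge L^{i-1}/2$. As $b_n<h$,
\[
\mu(t-b_n)-\mu(t+b_n)\le b_nL^{i+1}/h\le2L^2n^2e^{-n}\mu(t),
\]
which gives Condition~\ref{c5}. Given any value of $K$ other than $i$, the count $N^+(t)$ is a sum of independent indicators, so its conditional variance is at most $\mu(t)$. Given $K=i$, we have $N^+(t)\le2L^i\le4L\mu(t)$. Since $\E\{N^+(t)\mid K\}=\mu(t)$, it follows that
\[
\sigma^2(t)\le\mu(t)+16L^2n^{-1}\mu(t)^2 .
\]

With probability tending to one, $K\ge\sqrt n$ and at least $L^K/3$ of the signs in $D_K$ are positive. The corresponding $\hW_j$ all equal $u=h(n-K+\xi)+b_n/2$. A statistic with $\hW_j\le-u$ must come from $D_1\cup\dots\cup D_{K-1}$, which has at most $2L^{K-1}$ elements. The ratio in \eqref{eq:T} at $u$ is therefore at most $6/L\le q$, so $T\le u$. There are then at least $L^{\sqrt n}/3$ false discoveries and at most $\sqrt n$ true ones. Hence $\FDP\to1$ in probability, and $\FDR\to1$. \qed

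\section{Proofs of the lemmas}\label{app:B}

\subsection{Proof of Lemma \ref{lem:level}}

By continuity, choose $s$ with $\mu(s)=x$. Inequality \eqref{eq:reg} at $s$ and the monotonicity of $\mu$ give $|\mu(s\pm b_n)-x|\le\eps x$. So \eqref{eq:var} applies at $s\pm b_n$, and yields $\sigma^2(s\pm b_n)\le2m_nx+4\eta_nx^2$. On $\cC\cap\cB(x)$ there are two cases:
\begin{align*}
\tau\ge s&\quad\Longrightarrow\quad N^+(s-b_n)\ge V\ge\mu(s-b_n)+\eps x,\\
\tau< s&\quad\Longrightarrow\quad N^-(s+b_n)\le U\le\mu(s+b_n)-\eps x.
\end{align*}
In either case a count at a deterministic threshold is at least $\eps x$ away from its mean. By Chebyshev's inequality,
\[
\Prob\{\cC\cap\cB(x)\}\le\frac{\sigma^2(s-b_n)+\sigma^2(s+b_n)}{(\eps x)^2}\le\frac{8}{\eps^2}\Big(\frac{m_n}{x}+\eta_n\Big).\tag*{\qed}
\]

\subsection{Proof of Lemma \ref{lem:reflect}}

Since $G$ is continuous, no null $\tW_j$ has an atom, so $N^+(-t)=p_0-N^-(t)$ almost surely. Hence $\mu(-t)=p_0-\mu(t)$ and $\sigma^2(-t)=\sigma^2(t)$. In particular, any $t$ in the stated range satisfies $|t|<t_n$. The left-hand sides of \eqref{eq:var} and \eqref{eq:reg} are even functions of $t$, while the right-hand sides are nonincreasing. Both inequalities therefore pass from $(0,t_n]$ to $[-t_n,0)$. They hold at $t=0$ by letting $t\downarrow0$, since $N^+(t)\to N^+(0)$ almost surely and boundedly. \qed

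\end{document}
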